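\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ptw}{\mathit{ptw}}
\newcommand{\mult}{\mathrm{mult}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\topic}[1]{\smallskip\noindent\textit{#1}~}

\title{Cores and Reflections of Max--Sum Aggregate Queries,\\ and a Characterization of Weakly Norming Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equivalence of `max--sum' queries: numeric aggregate conjunctive queries that return the largest group-by sum over an annotated database. Self-joins and repeated atoms are allowed. We show that each such query has a unique core, which minimizes project-connex tree-width among equivalent max--sum queries. Homomorphisms do not suffice to find it, since a mirror symmetry of the summed part yields further equivalences by the Cauchy--Schwarz inequality.

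Our main theorem is a converse: a sum can strictly exceed all other sums of its shape exactly when no such reflection changes it. We deduce that equivalence is decidable, and the core computable, when each summed component either has this property or uses only group variables that occur once in the query. Decidability for all max--sum queries is left open.

We also obtain a combinatorial solution to the problem, raised by Lov\'asz and Hatami, of determining the weakly norming graphs. A connected graph is weakly norming if and only if a sequence of reflections folds it onto one edge. Thus the sufficient condition of Conlon and Lee is necessary, and the property is decidable.
\end{abstract}

\section{Introduction}

This work asks when two aggregate conjunctive queries are equivalent, and how far the width of a query can be lowered by rewriting it. Figueira and Freire~\cite{FF} showed that \textbf{project-connex width} gives a uniform account of the efficient evaluation of such queries. Their measure depends on how the query is written. For counting queries they remove this dependence by measuring the \emph{core}. We pursue the same step for queries in which a maximum is taken over a sum.

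\paragraph{An introductory example}
Suppose that the fact $\mathsf{Sale}(d,p)$ is annotated with the quantity of product $p$ sold on day $d$. The following query asks for the largest joint sales score of $k$ days:
\[
 Q_k=\pi^{\max}_{\varnothing}\,\pi^{+}_{\{d_1,\dots,d_k\}}\bowtie^{\times}
 \{\mathsf{Sale}(d_1,p),\dots,\mathsf{Sale}(d_k,p)\}
 =\max_{d_1,\dots,d_k}\sum_p\prod_{i=1}^k\mathsf{Sale}(d_i,p).
\]
Its project-connex tree-width is $k$. By H\"older's inequality, the maximum is always attained with all days equal. So $Q_k$ is equivalent to $\max_d\sum_p\mathsf{Sale}(d,p)^k$, which has width one.

Now take a connected bipartite graph $G$, with edges directed from left to right, and let
\begin{equation}\label{eq:gammaG}
 \gamma_G=\max_{(x_e)}\ \sum_{(y_v)}\ \prod_{e=uv\in E(G)}R(x_e,y_u,y_v).
\end{equation}
All the variables $x_e$ can be identified precisely when $G$ is \emph{weakly norming}, a property from extremal graph theory. Even cycles and hypercubes have it, while the $6\times6$ toroidal grid does not~\cite{Hatami,KMPW}. To our knowledge, no algorithm was known for recognizing these graphs. Any procedure for computing cores of aggregate queries must contain one.

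\paragraph{Contributions}
We consider numeric queries $\pi^{\max}_\varnothing\pi^+_X\bowtie^\times q$, where $q$ is a multiset of constant-free atoms, and equivalence over all $\mathbb N$-annotated databases. We call them \emph{max--sum queries}. The variables of $X$ are the \emph{group variables}. The summed variables connect the atoms into \emph{blocks}, and the \emph{shape} of a block is what remains when the names of its group variables are erased.

\topic{Establishing cores.}
Every max--sum query has a core, unique up to renaming. It has the least project-connex tree-width among equivalent max--sum queries (Theorem~\ref{thm:core}). The proof gives no way of computing it.

\topic{Characterizing which sums can be maximal.}
A \emph{reflection} exchanges two isomorphic parts of a shape that meet only through fixed elements. \emph{Folding} copies the group variables of one part over those of the other, and by Cauchy--Schwarz one of the two possible folds does not decrease the sum. A block is \emph{stable} if, for every reflection, the two parts are already isomorphic with their group variables in place. Our main result is that the stable blocks are exactly those that can strictly exceed all other blocks of the same shape (Theorem~\ref{thm:main}).

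\topic{Deciding equivalence.}
For queries with stable blocks we prove a fractional homomorphism theorem (Theorem~\ref{thm:hom}). Equivalence is then decidable, and the least project-connex tree-width computable, whenever each block is stable or has only group variables that occur once in the query (Corollary~\ref{cor:decide}). This covers $Q_k$ and all $\gamma_G$. We do not settle decidability for arbitrary max--sum queries, and we do not treat deeper nesting.

\topic{Characterizing weakly norming graphs.}
A connected graph with at least one edge is weakly norming if and only if it is bipartite and can be folded onto one edge (Theorem~\ref{thm:norming}). The corresponding statement holds for typed hypergraphs (Theorem~\ref{thm:holder}).

\paragraph{Organization}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up weighted homomorphism counts. Section~\ref{sec:cores} defines the queries and their cores. Section~\ref{sec:refl}, which depends only on Section~\ref{sec:prelim}, proves the main theorem. We apply it to equivalence in Section~\ref{sec:equiv} and to graph norms in Section~\ref{sec:norming}. Section~\ref{sec:concl} lists open questions.

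\section{Related Work}\label{sec:related}

\topic{FAQ and AJAR.}
These frameworks~\cite{FAQ,AJAR} determine which reorderings of the aggregation operators preserve a query. The equivalences studied here come instead from self-joins, and they change the set of variables. We use the syntax of~\cite{FF}.

\topic{Equivalence and cores.}
Equivalence of conjunctive queries is characterized by homomorphisms under set semantics~\cite{CM} and by isomorphism under bag semantics~\cite{CV}. There are also criteria for a single aggregate~\cite{CNS}, for counting answers~\cite{ChenMengel}, and for nested collections~\cite{DeHaan}; see~\cite{Cohen} for recent work on mixing sets and bags. The closest predecessor of our homomorphism theorem is the theory of valued cores of Carbonnel, Romero and \v{Z}ivn\'y~\cite{CRZ}, which corresponds to having no summed variables. We take from it the use of fractional homomorphisms and linear programming duality. There, the values of different atoms can be chosen independently. Our task is to recover this independence for sums. One cannot proceed through a general containment test, since containment is already undecidable for sums alone~\cite{Bag1,Bag2}.

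\topic{Graph norms.}
Following a question of Lov\'asz, Hatami~\cite{Hatami} characterized weakly norming graphs by a H\"older-type inequality. Conlon and Lee~\cite{CL} introduced the folding method used here. In their terms, reflections are `cut involutions' and a folding onto an edge is a `percolating sequence'. They proved that such a sequence is sufficient. They also conjectured that a connected bipartite graph is weakly norming exactly when its reflections generate an edge-transitive group. Sidorenko~\cite{Sidorenko} proved that edge-transitivity under the full automorphism group is necessary. We show that a percolating sequence is necessary, which gives the `only if' half of the conjecture. We do not address its other half.

\topic{Techniques.}
Second derivatives were used to exclude particular graphs in~\cite{KMPW,LS}. Theorem~\ref{thm:positive}, which derives a reflection from positivity, is in the spirit of the positive graph conjecture~\cite{ACHLL}. We also use the tensor power trick, the independence argument of Erd\H{o}s, Lov\'asz and Spencer~\cite{ELS}, and Ginibre's proof of Griffiths' correlation inequality~\cite{Ginibre}.

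\section{Preliminaries}\label{sec:prelim}

\paragraph{Patterns and models}
A \emph{pattern} $H$ consists of a finite set of \emph{vertices} and a finite nonempty set of \emph{atoms}, together called its \emph{elements}. Each atom $e$ carries a tuple $\bar v_e$ of vertices. Tuples may be empty or contain repetitions, and distinct atoms may carry the same tuple. Every vertex occurs in some tuple.

Each element has a \emph{type}, and no type is shared by a vertex and an atom. Atoms of one type carry tuples of the same length, with the same vertex type at each position. We identify a type with the set of elements having it. Morphisms act on elements, preserve types, and commute with tuples. Connectivity refers to the \emph{incidence graph}, which joins each atom to the vertices of its tuple.

A \emph{model} $M$ gives each vertex type a finite nonempty domain, and each atom type a table of nonnegative reals indexed by the corresponding product of domains. Domains of distinct types are regarded as disjoint. Put
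\[
 t(H,M)=\sum_x\prod_e M_{\mathrm{type}(e)}\bigl(x(\bar v_e)\bigr),
\]
where $x$ assigns to each vertex a value in its domain. The model $M\otimes M'$ takes products of domains and tensor products of tables, so that
\[
 t(H,M\otimes M')=t(H,M)\,t(H,M').
\]
A model is \emph{signed at} a set of atom types if the tables of those types may have negative entries. The identity above also holds for signed models.

The following fact is standard~\cite{Lovasz}. Given finitely many patterns, call a domain \emph{large} if its size is at least the number of vertices of each.

\begin{lemma}\label{lem:indep}
Over fixed large domains, pairwise non-isomorphic patterns $H_1,\dots,H_k$ give linearly independent polynomials $t(H_i,\cdot)$ in the table entries.
\end{lemma}
\begin{proof}
Among the patterns occurring in a nontrivial linear combination, choose $H_i$ with the most vertices. Take the monomial of an injective assignment of $H_i$. It mentions one value for each vertex. Another pattern $H_j$ of the combination can therefore produce it only from an injective assignment. Matching the factors of the monomial would then give $H_i\cong H_j$. So this monomial does not cancel.
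\end{proof}

A model is \emph{generic} for a finite family of patterns if its domains are large, its entries are positive, and non-isomorphic patterns of the family have distinct values. The family will always consist of the patterns being compared. Any model can be padded with zero entries without changing these values. By Lemma~\ref{lem:indep}, an arbitrarily small perturbation then makes it generic. Hence it suffices to check non-strict inequalities on generic models, and a model witnessing finitely many strict inequalities can be taken generic.

\begin{lemma}\label{lem:top}
Let $\mathcal R$ be a set of atom types. Suppose that $\sum_{i=1}^k t(H_i,M)\ge0$ for every model $M$ signed at $\mathcal R$. Then for every nonnegative model $M_0$, some index $i$ maximizing $t(H_i,M_0)$ satisfies $t(H_i,M)\ge0$ for every $M$ signed at $\mathcal R$.
\end{lemma}
\begin{proof}
Pad and perturb $M_0$ to a generic $M_1$, so slightly that each maximizer on $M_1$ is a maximizer on $M_0$. The patterns maximal on $M_1$ are all isomorphic; let $H_i$ be one. The hypothesis for $M_1^{\otimes n}\otimes M$ gives $\sum_j t(H_j,M_1)^n\,t(H_j,M)\ge0$. Divide by $t(H_i,M_1)^n$ and let $n\to\infty$.
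\end{proof}

\paragraph{Colourings and tests}
Given a map $\sigma$ on the elements of $H$, let $H^\sigma$ be obtained by giving each element $a$ the type $(\mathrm{type}(a),\sigma(a))$. We call $\sigma$ a \emph{colouring} if $H^\sigma$ is a pattern. Every endomorphism is a colouring. So is every map that is constant on the vertices, which we call an \emph{atom colouring}. We write $\sigma\sim\tau$ if $\tau=\sigma\alpha$ for an automorphism $\alpha$ of $H$, that is, if $H^\sigma\cong H^\tau$.

A \emph{test} $T$ for $H$ is a model of $H^{\id}$. It has a separate domain $T_v$ for each vertex and a separate table $T_e$ for each atom. For an endomorphism $z$, put $P_z(T)=t(H^z,T)$. The test $z^*T$ defined by $(z^*T)_a=T_{z(a)}$ satisfies $P_w(z^*T)=P_{zw}(T)$.

An atom colouring $\sigma$ turns a test $T$ into a model $\Sigma_\sigma T$. The domain of a vertex type is the disjoint union of the $T_v$ over its vertices. The table of an atom type of $H^\sigma$ is the sum of the $T_e$ over its atoms, each extended by zero. All other tables are zero. Expanding the product gives, for every atom colouring $\tau$ and also for signed tests,
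\begin{equation}\label{eq:expand}
 t(H^\tau,\Sigma_\sigma T)=\sum_{z:\ \sigma z=\tau}P_z(T),
\end{equation}
where $z$ ranges over the endomorphisms of $H$.

\section{Max--Sum Queries and Their Cores}\label{sec:cores}

A \emph{max--sum query} is $\gamma=\pi^{\max}_\varnothing\pi^+_X\bowtie^\times q$, where $q$ is a finite multiset of constant-free relational atoms and $X$ is a nonempty set of its variables. The remaining variables form the set $Y$ of \emph{summed variables}. We allow repeated atoms because identifying variables creates them. On a database $D$ with annotation $\nu$ in $\mathbb N$, the value of $\gamma$ is
\[
 \gamma\langle D,\nu\rangle=\max_{h}\ \sum_{h'}\ \prod_{\alpha\in q}\nu\bigl((h\cup h')(\alpha)\bigr),
\]
where $h$ and $h'$ assign constants to $X$ and $Y$. Absent facts, and an empty result, count as $0$. We write $\gamma\equiv\gamma'$ if the values always agree.

The \emph{shape} $H_q$ is the pattern with vertices $Y$, all of one type, and with the atoms of $q$. The type of an atom is its relation name together with the set of positions holding group variables. Its tuple lists its summed variables in order. The tuples of group variables form an atom colouring $\sigma_q$.

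For $g\colon X\to\Delta$, write $gq$ for the pattern $H_q^{g\sigma_q}$. It is the body $q$ after the substitution $g$, and we identify $q$ with $\id\,q$. The query with body $gq$ and group variables $g(X)$ is an \emph{instance} of $\gamma$. The connected components of $q$ are its \emph{blocks}. The \emph{frontier} of a block is the set of group variables occurring in it.

Let $\gamma^+$ be the graph on $X\cup Y$ joining two variables if they share an atom or a frontier. The \emph{project-connex tree-width} $\ptw(\gamma)$ is the tree-width of $\gamma^+$. This is the description by augmented queries in~\cite{FF}, and we take it as the definition.

For a finite nonempty set $\Delta$, a \emph{$\Delta$-model} has a table for each atom type and each colour over $\Delta$. Put $\gamma(M)=\max_{g\colon X\to\Delta}t(gq,M)$. A map $g\colon\Delta'\to\Delta$ gives a $\Delta'$-model $g^*M$ with $t(kq,g^*M)=t(gkq,M)$. Models keep group values apart from summed values, which databases do not. This does not affect equivalence.

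\begin{lemma}\label{lem:sorts}
We have $\gamma\equiv\gamma'$ if and only if $\gamma(M)=\gamma'(M)$ for every $\Delta$ and every $\Delta$-model $M$. In that case the shapes of $\gamma$ and $\gamma'$ are isomorphic.
\end{lemma}
\begin{proof}
A database gives a model in which both $\Delta$ and the vertex domain are its set of constants. This proves one direction.

Conversely, let $\gamma\equiv\gamma'$. The database on one constant with all annotations $2$ shows that the queries have equally many atoms. By scaling and continuity, they agree for all nonnegative real annotations.

Let $M$ be a $\Delta$-model with vertex domain $B$. Let $L$ exceed the number of variable occurrences in either query. For an integer $m$, form a database on $\Delta\sqcup(B\times[m^L])$ as follows. The positions of a fact that hold values in $\Delta$ determine a type and a colour. Annotate the fact with the corresponding entry of $M$, ignoring the $[m^L]$-coordinates, and divide by $m$ once for each position holding a value outside $\Delta$. Types without a table in $M$ get annotation $0$.

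Consider the assignments that send exactly the variables of $U$ outside $\Delta$. Their contribution to a group sum is $m^{L|U\cap Y|-\deg U}$ times a number independent of $m$, where $\deg U$ counts the occurrences of variables of $U$. The exponent has its unique maximum $d$ at $U=Y$. So the value of $\gamma$, divided by $m^d$, tends to $\gamma(M)$. The same holds for $\gamma'$ with some exponent $d'$. An all-ones model shows that $d=d'$, and hence $\gamma(M)=\gamma'(M)$ for every $M$.

For the last statement, take $|\Delta|=1$ and apply Lemma~\ref{lem:indep}.
\end{proof}

We call $\gamma$ a \emph{core} if some $X$-model $M$ satisfies $t(q,M)>t(gq,M)$ for every non-bijective $g\colon X\to X$.

\begin{theorem}\label{thm:core}
Every max--sum query $\gamma$ is equivalent to a core $\gamma^*$, which is unique up to renaming variables. For every max--sum query $\gamma'\equiv\gamma$, the core is an instance of $\gamma'$ up to renaming, and $\ptw(\gamma^*)\le\ptw(\gamma')$.
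\end{theorem}
\begin{proof}
\emph{Existence.} Call $g\colon X\to X$ \emph{exposed} if some $X$-model gives $gq$ a strictly larger value than every $g'q\not\cong gq$. Any generic model exposes some map. Choose an exposed $g$ with largest image, with witness $M$, and let $\gamma^*$ be the instance with body $gq$. A non-bijective map on $g(X)$ reduces the number of group variables, so $M$ shows that $\gamma^*$ is a core.

Clearly $\gamma^*\le\gamma$ on all models. For the converse, by pulling back along a maximizing assignment, it suffices to show $t(q,M')\le\gamma^*(M')$ for generic $X$-models $M'$. Among the maps $k\colon X\to X$ with $gkq\cong gq$, which include the identity, choose one maximizing $t(kq,M')$. Every map $k'$ satisfies
\[
 t\bigl(k'q,(g^*M)^{\otimes n}\otimes M'\bigr)=t(gk'q,M)^n\,t(k'q,M'),
\]
so $k$ is exposed for large $n$. Thus $|k(X)|\le|g(X)|$. Since $g(k(X))=g(X)$, the map $g$ is injective on $k(X)$. Hence $kq$ is a renaming of $gq$, and $t(q,M')\le t(kq,M')\le\gamma^*(M')$.

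\emph{Uniqueness.} Let $\gamma^*$ be any core, with body $q^*$ and group variables $X^*$. Let $\gamma'\equiv\gamma^*$ have body $q'$ and group variables $X'$. Take a generic model $M$ witnessing that $\gamma^*$ is a core. The maximum $\gamma^*(M)$ is attained at a bijection, and after relabelling $M$ we may assume that it is the identity. Then $t(q^*,M)=\gamma'(M)=t(gq',M)$ for some $g\colon X'\to X^*$. By genericity, $q^*\cong gq'$. If $\gamma'$ is also a core, symmetry gives $|X'|=|X^*|$, so $g$ is a renaming.

\emph{Width.} Keep this $M$ and $g$. Let $C$ be the $X'$-model whose domain consists of the summed variables of $q'$ and one extra value, with entry $1$ for each atom of $q'$ and $0$ elsewhere. On $(g^*M)^{\otimes n}\otimes C$, the query $\gamma'$ has value at least $t(q^*,M)^n$. So some $k\colon X^*\to X'$ satisfies
\[
 t(gkq^*,M)^n\,t(kq^*,C)\ge t(q^*,M)^n .
\]
For large $n$, this forces $gk$ to be bijective and $t(kq^*,C)>0$. Thus $k$ is injective and extends to a homomorphism from $q^*$ to $q'$ that sends summed variables to summed variables. Such a homomorphism maps each block into a block. Therefore $k$ embeds $(\gamma^*)^+[X^*]$ into $(\gamma')^+[X']$.

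The graph of a query is glued along cliques from its part on the group variables and its parts on the variables of the blocks. Its tree-width is the largest tree-width of these parts. As $q^*\cong gq'$, each block part of $\gamma^*$ arises from one of $\gamma'$ by contracting edges of the frontier clique. Tree-width does not increase under minors, which completes the proof.
\end{proof}

\section{Reflections and Stable Colourings}\label{sec:refl}

A \emph{reflection} of a pattern $H$ is an involutive automorphism $r$, together with a partition $A\sqcup S\sqcup B$ of the elements, such that
\begin{enumerate}
\item[(i)] $S$ is the set of fixed elements and $r(A)=B\neq\varnothing$;
\item[(ii)] no element of $A$ is incident to an element of $B$.
\end{enumerate}
We call $A$ and $B$ its \emph{sides}. All vertices of an atom in $S$ lie in $S$. Exchanging just one connected component of $A$ with its image, and fixing everything else, gives another reflection.

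The \emph{fold} $\rho_A$ is the endomorphism that equals $r$ on $B$ and the identity elsewhere. The fold $\rho_B$ is defined symmetrically. A \emph{folding} is a composition of zero or more folds. A colouring $\sigma$ is \emph{stable} if, for every reflection of $H$, some reflection $r'$ with the same sides satisfies $\sigma r'=\sigma$.

\begin{theorem}\label{thm:main}
Let $\sigma$ be an atom colouring of a pattern $H$ with colours in a finite set $\Gamma$. Then $\sigma$ is stable if and only if there is a model $M$ such that
\[
 t(H^\sigma,M)>t(H^\tau,M)
\]
for every atom colouring $\tau\not\sim\sigma$ with colours in $\Gamma$.
\end{theorem}

Most of the work concerns the following extreme case. A \emph{section} of $H$ is an endomorphism that is constant on each type. We call $H$ a \emph{H\"older pattern} if for every test $T$ some section $s$ satisfies $P_{\id}(T)\le P_s(T)$.

\begin{theorem}\label{thm:holder}
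A pattern is a H\"older pattern if and only if one of its foldings is a section.
\end{theorem}

We first record what Cauchy--Schwarz gives. We then show that a certain positivity property forces a reflection to exist, and use this to prove both theorems.

\subsection*{Folding a Maximizer}

The first assertion below is the argument of Conlon and Lee~\cite{CL}.

\begin{lemma}\label{lem:fold}
Let $\mathcal F$ be a finite set of colourings such that $\sigma\rho\in\mathcal F$ for all $\sigma\in\mathcal F$ and all folds $\rho$. Suppose that $\sigma$ maximizes $t(H^\sigma,M)$ over $\mathcal F$. Then so does $\sigma\phi$, for every folding $\phi$. If $M$ is generic, then $\sigma$ is stable.
\end{lemma}
\begin{proof}
Fix a reflection. For an assignment $x$ of the vertices in $S$, let $w(x)$ be the product of the tables of the atoms in $S$. Let $a(x)$ be the product for the atoms in $A$, summed over the vertices in $A$, and define $b(x)$ likewise. Then
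\[
 t(H^\sigma,M)=\sum_x wab,\qquad t(H^{\sigma\rho_A},M)=\sum_x wa^2,\qquad t(H^{\sigma\rho_B},M)=\sum_x wb^2 .
\]
Since the first value is maximal and $\sum_x w(a-b)^2\ge0$, all three values are equal and $\sum_x w(a-b)^2=0$. Iterating gives the first assertion.

If $M$ is generic, then $\sigma$ stays maximal and $w$ stays positive in a neighbourhood of $M$. So $a(x)=b(x)$ as polynomials in the table entries, for each $x$. Choose $x$ injective, and take the monomial of $a(x)$ that assigns distinct new values to the vertices in $A$. The side $B$ has equally many vertices, so this monomial arises in $b(x)$ from a bijection onto those values. Matching the factors gives a bijection $A\to B$ that preserves types and $\sigma$ and, with the identity on $S$, commutes with tuples. Together with its inverse, it is the required reflection.
\end{proof}

Taking for $\mathcal F$ the set of foldings shows that \emph{every pattern has a stable folding}. Taking all atom colourings with colours in $\Gamma$ gives the `if' direction of Theorem~\ref{thm:main}. Taking all endomorphisms gives the `if' direction of Theorem~\ref{thm:holder}, since $z\phi$ is a section whenever $\phi$ is.

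\subsection*{From Positivity to Reflections}

For distinct atoms $e,e'$ of the same type, let $H_{ee'}$ be obtained by giving both a new type $*$. The pair $\{e,e'\}$ is \emph{positive} if $t(H_{ee'},M)\ge0$ for every model signed at $*$. A pair exchanged by a reflection is positive, since its value has the form $\sum wa^2$. We shall prove the converse, using two facts about H\"older patterns.

\begin{lemma}\label{lem:onto}
Let $H$ be a H\"older pattern, $c$ an atom type, and $d$ the vertex type at its position $i$. Then the map $c\to d$, $e\mapsto\bar v_e[i]$, is surjective.
\end{lemma}
\begin{proof}
Take singleton domains, entry $2$ at one atom, and entry $1$ at all others. This test has $P_{\id}=2$, so that atom lies in the image of a section. Hence every vertex $v\in d$ lies in the image of some section $s$. The atom to which $s$ maps $c$ then has $v$ at position $i$.
\end{proof}

\begin{lemma}\label{lem:cross}
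Let $H$ be a H\"older pattern, and let $c=c_1\sqcup c_2$ be a partition of an atom type into nonempty sets. For every nonnegative model $M_0$, some pair $(f,f')\in c_1\times c_2$ maximizing $t(H_{ff'},M_0)$ is positive.
\end{lemma}
\begin{proof}
Fix a model of $H$ with positive entries, and let $W$ be its table for $c$. Write $t(W_1,W_2)$ for the value of $H$ when the atoms of $c_j$ use a positive table $W_j$ instead. A section sends all of $c$ to one atom, so the H\"older property gives $t(W_1,W_2)\le\max_j t(W_j,W_j)$.

Put $\theta=|c_1|/|c|$. Rescaling each $W_j$ so that $t(W_j,W_j)=1$, and using homogeneity, we obtain
\[
 t(W_1,W_2)\le t(W_1,W_1)^\theta\,t(W_2,W_2)^{1-\theta}\le\theta\,t(W_1,W_1)+(1-\theta)\,t(W_2,W_2).
\]
Set $W_1=W+\varepsilon u$ and $W_2=W-\varepsilon u$ for a real table $u$. The right side minus the left side is a polynomial in $\varepsilon$ that vanishes at $0$ and is nonnegative near $0$. Its coefficient of $\varepsilon^2$ is therefore nonnegative.

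Let $M$ be the fixed model together with the table $u$ for $*$. On the right, each unordered pair $\{f,f'\}\subseteq c$ contributes $t(H_{ff'},M)$ to the coefficient of $\varepsilon^2$. On the left it contributes the same, with the sign reversed if the pair meets both $c_1$ and $c_2$. Thus
\[
 \sum_{f\in c_1,\ f'\in c_2}t(H_{ff'},M)\ge0 .
\]
By continuity this holds for every model signed at $*$. Now apply Lemma~\ref{lem:top}.
\end{proof}

\begin{theorem}\label{thm:positive}
In every pattern, each positive pair is exchanged by a reflection.
\end{theorem}
\begin{proof}
Suppose not. Among all counterexamples on fixed vertices, atoms and tuples, choose a pattern $H$ and a pair $\{e,e'\}$ such that $H$ has as many types as possible. A reflection for a finer typing is also a reflection of $H$. So $H_{ee'}$ is a counterexample too, and by maximality $\{e,e'\}$ is a whole type of $H$.

\emph{Step 1: $H$ is a H\"older pattern.}
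Apply~\eqref{eq:expand} to the constant colouring. By positivity, $\sum_zP_z(T')\ge0$ for every test $T'$ signed at $e$ and $e'$. Given a nonnegative test $T$, Lemma~\ref{lem:top} provides an endomorphism $z$ that maximizes $P_z(T)$ and has $P_z\ge0$ on all these signed tests.

If $z(e)\ne z(e')$, the test with singleton domains, entry $-1$ at $e$ and entry $1$ elsewhere has $P_z=-1$. Hence $z(e)=z(e')$, and $\{e,e'\}$ is a positive pair of $H^z$. The typing of $H^z$ refines that of $H$, so $H^z$ is again a counterexample. By maximality the refinement is trivial, which means that $z$ is a section. Also $P_{\id}(T)\le P_z(T)$, as required.

\emph{Step 2: the group $\mathcal G$ generated by the reflections of $H$ is transitive on each atom type $c$ with $|c|\ge3$.}
Otherwise, let $c_1$ be an orbit and $c_2=c\setminus c_1$. Lemma~\ref{lem:cross} gives a positive pair with $f\in c_1$ and $f'\in c_2$. This pair is also positive in $H_{ff'}$, which has more types than $H$. So a reflection exchanges $f$ and $f'$, although they lie in different orbits.

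\emph{Step 3: the remaining types form a reflection.}
Call a type \emph{split} if $\mathcal G$ is not transitive on it. The type $\{e,e'\}$ is split, since every reflection fixes both its atoms. By Step~2, each split atom type has exactly two elements, and $\mathcal G$ fixes both.

Let $c\to d$ be one of the surjections of Lemma~\ref{lem:onto}. It commutes with $\mathcal G$, so:
\begin{enumerate}
\item[(a)] if $d$ is split, then $c$ is split, $|d|=2$, and the map is a bijection;
\item[(b)] if $c$ is split, then $\mathcal G$ fixes $d$ pointwise, so $d$ is split or a singleton.
\end{enumerate}
Every vertex type occurs as such a $d$. Hence all split types have two elements. Let $r$ exchange the two elements of each split type and fix all other elements. By (a) and (b), $r$ is an automorphism.

Choose a section $s$. Its image contains exactly one element of each type. Let $A$ consist of the elements of split types that lie in this image, and let $B=r(A)$. The vertices of an atom in $A$ lie in the image of $s$, so none lies in $B$. Applying $r$, no atom in $B$ has a vertex in $A$. Thus $r$ is a reflection exchanging $e$ and $e'$, a contradiction.
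\end{proof}

\subsection*{From Reflections to Foldings}

The same two sides may be exchanged by several reflections, and a stable colouring need not be preserved by all of them. To deal with this we use a model in which two atoms on one connected side are more correlated than two atoms on opposite sides.

Let $M_0$ have all domains $\{0,1\}$. Write $I$ for the product of the coordinates of a tuple. Give each atom type of $H$ the table $2^I$, and give $*$ the table $I\cdot2^I$.

\begin{lemma}\label{lem:ferro}
Let $r$ be a reflection whose side $A$ is connected. If $f,g\in A$ are distinct atoms of the same type, then $t(H_{fg},M_0)>t(H_{f\,r(g)},M_0)$.
\end{lemma}
\begin{proof}
Write $I_e(x)=I(x(\bar v_e))$, and draw $x$ with probability proportional to $2^{\sum_eI_e(x)}$. Up to a common positive factor, the two values are $\Ex[I_fI_g]$ and $\Ex[I_fI_{r(g)}]$. Given the values $x_S$ of the fixed vertices, the sides are independent, and $r$ carries the law of one to the law of the other. So the difference is the expectation of $\mathrm{Cov}(I_f,I_g\mid x_S)$.

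Fix $x_S$. For $e\in A$, the function $I_e$ is now zero or the product of a set of variables of $A$. The covariance is a positive multiple of
\[
 \sum_{x,y}\bigl(I_f(x)-I_f(y)\bigr)\bigl(I_g(x)-I_g(y)\bigr)\;2^{\sum_{e\in A}(I_e(x)+I_e(y))},
\]
where $x$ and $y$ range over assignments of the vertices in $A$.

Following~\cite{Ginibre}, substitute $x_v=a_v+b_v$ and $y_v=a_v-b_v$. In the expansion of $I_e(x)$, the sum $I_e(x)+I_e(y)$ retains the monomials of even degree in $b$, and the difference retains those of odd degree. Expanding the exponential, the summand becomes a power series with nonnegative coefficients. The pair $(a_v,b_v)$ ranges over $(0,0)$, $(1,0)$ and $(\frac12,\pm\frac12)$. So a monomial has positive sum if every $b_v$ has even exponent, and sum zero otherwise. The covariance is therefore nonnegative.

Now let $x_S$ be all ones, which has positive probability. Choose a path $f,v_0,e_1,v_1,\dots,e_k,v_k,g$ in $A$. Take the monomials whose $b$-parts are $b_{v_0}$ in the first factor, $b_{v_k}$ in the second, and $b_{v_{j-1}}b_{v_j}$ in the term of each $e_j$. Their product has a positive coefficient and even exponents in $b$. So this covariance is positive.
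\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Let $H$ be a H\"older pattern and $\phi$ a stable folding. Suppose that $\phi$ is not constant on an atom type $c$. Let $c_1$ be a nonempty fibre of $\phi$ in $c$, and let $c_2=c\setminus c_1$.

By Lemma~\ref{lem:cross}, some pair $(f,f')\in c_1\times c_2$ maximizing $t(H_{ff'},M_0)$ is positive. By Theorem~\ref{thm:positive}, there is a reflection with $f\in A$ and $f'\in B$, and we may take $A$ connected. By stability, some reflection $r$ with these sides preserves $\phi$. Then $g=r(f')$ lies in $A\cap c_2$. Lemma~\ref{lem:ferro} gives $t(H_{fg},M_0)>t(H_{ff'},M_0)$, contradicting maximality.

So $\phi$ is constant on each atom type. By Lemma~\ref{lem:onto}, it is constant on each vertex type as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call an endomorphism $z$ of $H$ \emph{dominant} if some test $T$ has $P_z(T)>P_w(T)$ for all endomorphisms $w\not\sim z$. We first show that some folding is dominant.

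A generic test makes some endomorphism dominant. Choose a dominant $z$ with largest image, with a generic witness $T$. The endomorphisms of $H^z$ are the endomorphisms $y$ of $H$ with $zy=z$. For a test $T'$ with positive entries,
\begin{equation}\label{eq:refine}
 P_w\bigl((z^*T)^{\otimes n}\otimes T'\bigr)=P_{zw}(T)^n\,P_w(T').
\end{equation}
The factor $P_{zw}(T)$ is maximal exactly when $zw\sim z$, that is, when $w\sim y$ for an endomorphism $y$ of $H^z$.

Let $T'$ be generic, and let $y$ maximize $P_y(T')$ among the endomorphisms of $H^z$. By~\eqref{eq:refine} with $n$ large, $y$ is dominant. Its fibres refine those of $z$, and by the choice of $z$ they coincide. So $y$ is a section of $H^z$, and $P_{\id}(T')\le P_y(T')$. Hence $H^z$ is a H\"older pattern.

By Theorem~\ref{thm:holder}, some folding $\phi$ of $H^z$ is a section of $H^z$. It is also a folding of $H$. Now let $T'$ have singleton domains, entry $2$ on the atoms in the image of $\phi$, and entry $1$ elsewhere. Then $\phi$ is the only endomorphism of $H^z$ that is maximal on $T'$. By~\eqref{eq:refine}, $\phi$ is dominant. Let $T_0$ be a witness.

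Let $\sigma$ be stable. Consider a reflection $r$ with sides $A,B$, and a reflection $r'$ with the same sides that preserves $\sigma$. The map $\alpha$ equal to $r'r$ on $B$ and to the identity elsewhere is an automorphism, and $\sigma\rho_A=\sigma\alpha$. Stability is invariant under $\sim$, so induction gives $\sigma\phi\sim\sigma$.

Finally, take $M=\Sigma_\sigma(T_0^{\otimes n})$. By~\eqref{eq:expand},
\[
 t(H^\tau,M)=\sum_{w:\ \sigma w=\tau}P_w(T_0)^n .
\]
This sum contains a term with $w\sim\phi$ exactly when $\tau\sim\sigma\phi\sim\sigma$. All other terms have a strictly smaller base, so $M$ is as required for large $n$.
\end{proof}

\section{Deciding Equivalence}\label{sec:equiv}

A block is \emph{stable} if its colouring is stable for its shape. For example, this holds if the shape has no reflection, or if the frontier has at most one variable. A query is stable if all its blocks are. Instances of stable queries are stable.

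Theorem~\ref{thm:main} compares blocks of one shape. The next lemma raises the value of one stable block without affecting blocks of any shape. We write $H(b)$ for the isomorphism class of the shape of $b$.

\begin{lemma}\label{lem:boost}
Let $\mathcal B$ be a finite set of blocks with group variables in $X$, let $b\in\mathcal B$ be stable, and let $\delta>0$. There are an $X$-model $M$ and constants $c_H>0$, one for each shape, such that $t(b,M)=2c_{H(b)}$ and
\[
 c_{H(b')}\le t(b',M)\le(1+\delta)\,c_{H(b')}\qquad\text{for all }b'\in\mathcal B\text{ with }b'\not\cong b.
\]
\end{lemma}
\begin{proof}
A block without summed variables is a single table entry that no other block uses. If $b$ is such a block, use a singleton domain, set this entry to $2$, and set all others to $1$. Otherwise, set all such entries to $1$ and consider only the shapes $H_1,\dots,H_k$ that have a vertex. These are connected, so their values add under the disjoint union $\oplus$ of models. We view a model of the shapes as an $X$-model that ignores colours.

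We claim that each vector of positive reals equals $\bigl(t(H_i,C)/t(H_i,C')\bigr)_i$ for some models $C,C'$ of the shapes. By Lemma~\ref{lem:indep}, there are positive models $C_1,\dots,C_k$ such that the matrix $(t(H_i,C_j))$ is nonsingular. Scale the tables of $C_j$ by $\lambda_j$ and take the disjoint union. The value of $H_i$ is $\sum_j\lambda_j^{m_i}t(H_i,C_j)$, where $m_i\ge1$ is its number of atoms. The Jacobian of this map at $\lambda=(1,\dots,1)$ is nonsingular, so the set of positive value vectors has an interior point, as in~\cite{ELS}. The set is also closed under coordinatewise products. Its quotients therefore form a subgroup of $\mathbb R_{>0}^k$ containing a neighbourhood of the identity. This proves the claim.

Theorem~\ref{thm:main} gives an $X$-model $N$ on which $b$ strictly exceeds every non-isomorphic block of its shape. Replacing $N$ by a tensor power, we may assume that these blocks have value at most $\delta\,t(b,N)$. Put $M=(N\otimes C)\oplus C'$ and $c_H=t(H,C')$. Then
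\[
 \frac{t(b',M)}{c_{H(b')}}=1+t(b',N)\,\frac{t(H(b'),C)}{t(H(b'),C')} .
\]
Choose the ratio to be $1/t(b,N)$ for the shape of $b$, and small enough for all other shapes.
\end{proof}

Let $\mult(q)$ be the vector recording how many blocks of $q$ lie in each isomorphism class. Let $\gamma$ and $\gamma'$ have bodies $q,q'$ and group variables $X,X'$. A \emph{fractional homomorphism} from $\gamma'$ to $\gamma$ is a probability distribution $\omega$ on the maps $g\colon X'\to X$ such that
\[
 \sum_g\omega(g)\,\mult(gq')=\mult(q).
\]

\begin{theorem}\label{thm:hom}
Two stable max--sum queries are equivalent if and only if there is a fractional homomorphism from each to the other.
\end{theorem}
\begin{proof}
Given $\omega$ as above, every model $M$ and assignment $h$ satisfy
\[
 t(hq,M)=\prod_{g:\ \omega(g)>0}t(hgq',M)^{\omega(g)}\le\gamma'(M).
\]
So fractional homomorphisms in both directions give equivalence.

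Suppose that $\gamma\equiv\gamma'$, but that there is no fractional homomorphism from $\gamma'$ to $\gamma$. By Lemma~\ref{lem:sorts}, the bodies $q$ and $gq'$ have the same multiset of block shapes, and so equally many blocks. Hence no convex combination of the vectors $\mult(gq')$ is at least $\mult(q)$ on the support of $\mult(q)$. By linear programming duality, there is a nonnegative integer vector $\psi$, supported on the blocks of $q$, such that
\[
 \psi\cdot\mult(q)>\psi\cdot\mult(gq')\qquad\text{for every }g\colon X'\to X .
\]

Let $\mathcal B$ consist of the blocks of $q$ and of all the $gq'$. For each isomorphism class $b$ of blocks of $q$, take the model $M_b$ of Lemma~\ref{lem:boost}, and put $M=\bigotimes_bM_b^{\otimes\psi(b)}$. The constants $c_H$ have the same product $c$ for all these bodies, since the shapes agree. Thus
\[
 t(q,M)\ge c\,2^{\psi\cdot\mult(q)},\qquad t(gq',M)\le c\,2^{\psi\cdot\mult(gq')}(1+\delta)^K,
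\]
where $K$ does not depend on $\delta$. For small $\delta$ we get $\gamma(M)>\gamma'(M)$, contradicting Lemma~\ref{lem:sorts}.
\end{proof}

Call a block \emph{private} if each of its group variables has exactly one occurrence in the whole query.

\begin{corollary}\label{cor:decide}
For max--sum queries in which every block is stable or private, equivalence is decidable. For such a query one can also compute the core, and hence the least project-connex tree-width of an equivalent max--sum query.
\end{corollary}
\begin{proof}
Let $H^\sigma$ be a private block. The value of the query is the maximum of this block times the value of the rest. As $g$ varies, $g\sigma$ ranges over all colourings of the atoms by tuples of the appropriate lengths, and this set is closed under folds.

A stable folding $\phi$ of $H$ exists and can be found by exhaustive search. By Lemma~\ref{lem:fold}, the maximum of the block is attained at a colouring of the form $g\sigma\phi$. So the block can be replaced by $H^{\sigma\phi}$. This block is stable, since a reflection that preserves $\phi$ also preserves $\sigma\phi$.

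We may thus assume that the queries are stable. The condition of Theorem~\ref{thm:hom} then consists of two finite linear programs. All instances of a stable query are stable, so we can find an equivalent instance with the fewest group variables. By Theorem~\ref{thm:core}, it is the core.
\end{proof}

\section{The Case of Weakly Norming Graphs}\label{sec:norming}

Let $G$ be a simple graph with $m\ge1$ edges. For bounded symmetric measurable functions $W_e\colon[0,1]^2\to\mathbb R_{\ge0}$, put
\[
 t_G\bigl((W_e)_e\bigr)=\int\prod_{e=uv}W_e(x_u,x_v)\,dx,
\]
and write $t_G(W)$ when all $W_e$ equal $W$. The graph is \emph{weakly norming} if $W\mapsto t_G(|W|)^{1/m}$ is a norm on bounded symmetric kernels. By Hatami's criterion~\cite{Hatami} (see also~\cite[Chapter~14]{Lovasz}), this holds if and only if
\begin{equation}\label{eq:hatami}
 t_G\bigl((W_e)_e\bigr)\le\prod_et_G(W_e)^{1/m}\qquad\text{for all such }W_e .
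\end{equation}
Weakly norming graphs are bipartite. A graph without isolated vertices is weakly norming exactly when it is a disjoint union of copies of one connected weakly norming graph~\cite{GHL}. So it suffices to treat connected bipartite graphs.

View such a graph as a pattern $H$ with two vertex types, left and right, and one atom type. A reflection of $H$ amounts to an involutive automorphism of $G$ whose moved vertices form two nonempty sets that it exchanges and that no edge joins. By connectivity, such an automorphism has a fixed vertex, and so preserves the bipartition. The sections of $H$ are the maps onto single edges that preserve the bipartition.

\begin{theorem}\label{thm:norming}
For a connected bipartite graph $G$ with at least one edge, the following are equivalent:
\begin{enumerate}
\item $G$ is weakly norming;
\item some composition of folds of $G$ maps it onto a single edge;
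\item the query $\gamma_G$ of~\eqref{eq:gammaG} is equivalent to its instance with one group variable.
\end{enumerate}
In particular, it is decidable whether a graph is weakly norming. Moreover, the reflections of a connected weakly norming graph generate an edge-transitive group.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:holder}, (2) says that $H$ is a H\"older pattern. Any test can be placed on one common domain by extending its tables with zeros. So by Lemma~\ref{lem:sorts}, (3) says the same.

The implication (2)$\Rightarrow$(1) is due to Conlon and Lee~\cite{CL}. Indeed, the Cauchy--Schwarz step of Lemma~\ref{lem:fold} applies equally to integrals. It shows that, among all ways of placing the given kernels on the edges, some maximizer uses a single kernel. Rescaling the kernels gives~\eqref{eq:hatami}.

Assume (1), and let $H'$ be $H$ with left and right exchanged. Given a test $T$, take the disjoint union of its domains. For $e=uv$, let $W_e$ equal $T_e$ on $T_u\times T_v$, its transpose on $T_v\times T_u$, and zero elsewhere. We may use counting measure in~\eqref{eq:hatami}, since the normalizations cancel. As $G$ is connected, $t_G(W_e)=t(H,T_e)+t(H',T_e)$. Hence
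\begin{equation}\label{eq:orient}
 P_{\id}(T)\le\max_e\bigl(t(H,T_e)+t(H',T_e)\bigr).
\end{equation}

If $H'\cong H$, the right side is $2\max_et(H,T_e)$. Otherwise, a generic matrix $C$, transposed if necessary, has $t(H',C)<t(H,C)$. Apply~\eqref{eq:orient} to the test with tables $T_e\otimes C^{\otimes n}$, divide by $t(H,C)^n$, and let $n\to\infty$. In both cases, $P_{\id}(T)\le2\max_et(H,T_e)$ for every test $T$. Applying this to tensor powers of $T$ removes the factor $2$. So $H$ is a H\"older pattern.

Condition (2) is decidable because the foldings form a finite monoid. Finally, a fold keeps each edge in its orbit under the group generated by the reflections. So (2) implies that there is only one orbit.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

For max--sum queries, the project-connex tree-width of the core is the best that rewriting into another max--sum query can achieve. We have computed this core when every block is stable or private, by showing that reflections account for all inequalities that prevent a block from being a strict maximum.

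The remaining case is that of unstable blocks whose group variables are shared. A fold of such a block need not come from a substitution, and several folds may have to be coordinated. Theorem~\ref{thm:main} does not say which coordinated inequalities are valid, and we do not know whether equivalence is decidable for all max--sum queries. We also leave open deeper nesting, queries with free variables, and equivalence over $1$-initialized databases, where repeating an atom has no effect.

\end{document}
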